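# How Much Can Evil Teachers Influence a Prediction?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Dekel and Shamir (2009), $m=kn$ instances are divided at random among $k$ teachers, and a fraction $\alpha$ of the teachers, bounded below $1/2$, label maliciously. Their effect on the average error is well understood. We study their effect on a prediction that they single out. For every class of VC dimension $d$, given polynomially many teachers, we construct a learner with excess error $O(\alpha\sqrt{d/n}/\delta)$ whose output distribution they can move by at most $\delta$. For halfspaces and at most $e^n$ teachers, this trade-off is optimal up to constants, even if only one random prediction needs protection. When good teachers are noise-free, every VC class can be learned with vanishing error on the target. For noise-free Gaussian halfspaces, with $\alpha$ fixed and $k\ge d\gg\log m$, the optimal error on the target is $\min\{1,d^{3/2}/m\}$ up to logarithms, whereas repeated labeling achieves about $d/m$. Our learners are not computationally efficient.

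## 1. Introduction

Labels are often collected from many teachers, some of whom cannot be trusted. Dekel and Shamir (2009) asked how a learner can limit the influence of such teachers when it knows nothing about them in advance and sees one label per instance. They proposed a modified SVM and bounded the damage to its objective.

Their leading example is a search-engine optimizer who fakes clicks to promote his own page. This attacker has no interest in the average error. He wants one prediction to change, and a classifier can be excellent on average while granting whichever prediction he asks for. We therefore ask how much influence evil teachers must have over a prediction they aim at, and how much accuracy it costs to remove that influence.

Two lines of work bear on this question. The first treats each teacher as a batch of $n$ examples (Qiao & Valiant, 2018; Konstantinov et al., 2020). With enough teachers, a fraction $\alpha$ of them evil, every VC class can be learned to excess error $O(\alpha\sqrt{\log(1/\alpha)/n})$ (Jain & Orlitsky, 2020). This guarantee needs a test point that is independent of the attack. The second line studies instance-targeted poisoning (Gao et al., 2021), where the attacker sees the test example and then replaces any $\alpha$ fraction of the sample. The optimal error is $\Theta(\alpha d)$ without noise (Hanneke et al., 2022), and the optimal excess error is $\tilde\Theta(\sqrt{\alpha d})$ in general (Chornomaz et al., 2025). These upper bounds apply to evil teachers, but they are vacuous once $\alpha\ge 1/d$. They do not use the fact that evil teachers must label the instances they were dealt. Attackers confined to random positions were studied by Mahloujifar and Mahmoody (2017), whose bounds do not involve the dimension.

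We prove the following for $k$ teachers and $m=kn$ labels.

- **Noisy labels.** With polynomially many teachers, influence $\delta$ can be achieved at excess error $O(\alpha\sqrt{d/n}/\delta)$. The excess error on a target is then $O((\alpha^2d/n)^{1/4})$. For halfspaces, both bounds are optimal up to constants when $k\le e^n$, and up to logarithms for any polynomial $k$. For $n=1$, the tolerable fraction of evil teachers rises from $1/d$ to $1/\sqrt d$.
- **Noise-free labels.** Error $\tilde O(d^2/m)$ on the target is achievable for every VC class and every fixed $\alpha<1/2$. For halfspaces under the Gaussian distribution, with $k\ge d\gg\log m$, the optimal rate is $\tilde\Theta(d^{3/2}/m)$. In that setting, avoiding repeated labeling costs a factor of about $\sqrt d$ in labels.

The upper bounds allow the evil teachers to collude and to see the whole sample. The lower bounds use teachers who see only their own instances. We do not address running time. For the worst VC class without noise, we leave a gap between $d^{3/2}/m$ and $d^2/m$ in the error on the target.

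## 2. Setting and Notation

Let $\mathcal D$ be a distribution on $\mathcal X\times\{\pm1\}$, and let $\eta(x)=\mathbb E[y\mid x]$. For functions on $\mathcal X$, we write $\langle f,g\rangle=\mathbb E f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. The error of a classifier is $\mathrm{err}(h)=(1-\langle\eta,h\rangle)/2$. The class $H$ has VC dimension $d\ge1$, and *excess* error is measured against $\inf_{h\in H}\mathrm{err}(h)$. Halfspaces are homogeneous. We make the usual measurability assumptions.

Nature draws $m=kn\ge3$ examples i.i.d. from $\mathcal D$ and gives $n$ to each teacher. An *attack* consists of a set $T^e$ of at most $\alpha k$ evil teachers and a rule for rewriting their labels. The set $T^e$ may be random, but it is independent of the examples, as random assignment guarantees. The rule may depend on $\mathcal D$, on the learning algorithm and on all $m$ examples, but not on the learner's coins. An attack is *isolated* if each evil teacher looks at no training examples but his own. The learner knows $\alpha$ and sees the resulting examples, grouped by teacher.

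Let $h_A$ be the learner's random output under attack $A$, and let $h_\emptyset$ be its output when there is no attack. For a given $\mathcal D$, define

$$
\begin{aligned}
\text{influence}&=\sup_A\ \mathrm{TV}(h_A,h_\emptyset),\\
\text{sway}&=\mathbb E_x\sup_A\ \big|\Pr(h_A(x)=1)-\Pr(h_\emptyset(x)=1)\big|,\\
\text{targeted error}&=\mathbb E_{(x,y)}\sup_A\ \Pr(h_A(x)\ne y),
\end{aligned}
$$

where TV is the total variation distance between laws. Influence limits what the evil teachers gain toward any goal. Sway concerns a single random target that they know. Targeted error is the criterion of the poisoning literature. We have

$$
\text{sway}\le\text{influence},\qquad \text{targeted error}\le\mathbb E\,\mathrm{err}(h_\emptyset)+\text{sway}. \tag{1}
$$

Throughout, $0<\alpha\le\alpha_0$ for a fixed $\alpha_0<1/2$. The letters $C,c$ denote positive constants that depend only on $\alpha_0$ and may change between uses. In all lower bounds, each teacher is made evil independently with probability $\alpha/2$, and $T^e$ is reset to $\emptyset$ if it has more than $\alpha k$ members. A reset has probability at most $e^{-\alpha k/6}$.

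We use three standard facts.

**(F1)** (Vershynin, 2018, Ch. 8.) Consider a class of $\pm1$-valued functions of VC dimension $d$, and $N\ge d$ i.i.d. points. With probability $1-\zeta$, all empirical means are within $C\sqrt{(d+\log(1/\zeta))/N}$ of their expectations. On any $N$ fixed points the class has at most $(eN/d)^d$ patterns, and $\mathbb E\max_hN^{-1/2}\sum_i\xi_ih(x_i)\le C\sqrt d$ for independent standard Gaussians $\xi_i$. The products $hh'$ form a class of VC dimension $O(d)$.

**(F2)** (Boucheron et al., 2005, Thm. 5.1.) Let $\Gamma=Cd\log m$. Given $N\le m$ i.i.d. points, with probability $1-m^{-2}$ the following holds for every set $B=\{h\ne h'\}$ with $h,h'\in H$. The number of points in $B$ differs from $N\mathcal D(B)$ by at most $\sqrt{\Gamma N\mathcal D(B)}+\Gamma$.

**(F3)** (Davidson & Szarek, 2001, Thm. II.13.) The least singular value of an $N\times d'$ standard Gaussian matrix with $N\le d'$ is at least $\sqrt{d'}-\sqrt N-t$, with probability at least $1-e^{-t^2/2}$.

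## 3. Facing a Targeted Attack

The obvious defense is to train on $\delta/\alpha$ random teachers and hope that all of them are good. This has influence at most $\delta$ and retains $\delta n/\alpha$ examples. Our algorithm is as accurate as if it had $\delta^2n/\alpha^2$ clean examples. Put

$$\Delta=\alpha/\sqrt n .$$

We look for a real-valued summary of the labels that determines the error of every hypothesis, and that evil teachers can move by only $O(\Delta)$ in $L_2$. Gaussian noise can then hide the movement. The function $\eta$ cannot serve, because it is too complex to estimate. We use its projection onto a large multiple of the symmetric convex hull of $H$.

**Step 1: an honest pool.** Take one instance from each of the first $N=\lceil Cd\Delta^{-9}\rceil$ teachers, and discard these teachers' labels. No attack affects this pool $U=(x_1,\dots,x_N)$. Write $\langle f,g\rangle_U=\frac1N\sum_if(x_i)g(x_i)$. Let $H_U\subseteq H$ contain one representative of each pattern on $U$. With $s=\lceil\Delta^{-4}\rceil$, define

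$$
K=\Delta^{-1}\mathrm{conv}(\pm H_U),\qquad K_s=\Big\{\frac1{s\Delta}\sum_{i=1}^sh_i:\ h_i\in\pm H_U\Big\}\subseteq K .
$$

**Step 2: robust projection.** From the other teachers, compute the estimates $\hat L(g)$ of $\langle\eta,g\rangle$ given by Lemma 2 below. For $f,f'\in K_s$, let

$$
T(f,f')=\frac4\Delta\,\hat L\Big(\frac\Delta2(f'-f)\Big)+\|f\|_U^2-\|f'\|_U^2 .
$$

This estimates $\|\eta-f\|^2-\|\eta-f'\|^2$. Choose $\hat f\in K_s$ to minimize $\max_{f'\in K_s}T(\hat f,f')$.

**Step 3: perturbation.** Set $\sigma=C\Delta/\delta$, draw independent standard Gaussians $\xi_i$, and output

$$
\arg\max_{h\in H_U}\ \langle\hat f,h\rangle_U+\frac\sigma{\sqrt N}\sum_{i=1}^N\xi_ih(x_i). \tag{2}
$$

Several ingredients are borrowed. Adding Gaussian noise to a predictor that is stable on trusted unlabeled data is a method from private learning (Block et al., 2024). Step 2 is a tournament in the style of Lugosi and Mendelson (2020), and $K_s$ comes from Maurey's sampling argument. Lemma 2 uses Scheffé tests (Devroye & Lugosi, 2001), which we apply conditionally on the instances.

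## 4. Theoretical Analysis

We state the results first and collect the proofs afterward.

**Theorem 1.** *Let $H$ have VC dimension $d$, let $\delta\in(0,1]$, and let $k\ge Cd\,(\sqrt n/\alpha)^{11}$. There is a learner with outputs in $H$ that, for every $\mathcal D$, has influence at most $\delta$ and, under every attack, expected excess error at most*

$$\frac{C\alpha}{\delta}\sqrt{\frac dn}\,.$$

We have not tried to optimize the exponent 11. The next theorem shows that a much larger crowd does not improve the trade-off, and neither does protecting a single prediction in place of the whole output.

**Theorem 2.** *Let $H$ be the halfspaces in $\mathbb R^d$, let $k\ge Cn/\alpha^2$, and put*

$$\rho=\alpha\sqrt{\frac d{n+\log k}}\,.$$

*Consider the distributions whose marginal is uniform on the unit sphere, whose Bayes classifier is in $H$, and which satisfy $|\eta|\le1/2$. Suppose a learner, proper or not, has expected excess error at most $\epsilon\in(0,1/50]$ on all of them when there is no attack. Then on one of them its sway is at least $c\min\{1,\rho/\epsilon\}$, even under isolated attacks.*

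**Corollary 1.** *For $k$ as in Theorem 1, every class of VC dimension $d$ can be learned with excess targeted error $C(\alpha^2d/n)^{1/4}$. For halfspaces and $k\ge Cn/\alpha^2$, every learner has excess targeted error at least $c\min\{1,\sqrt\rho\}$ on some distribution. Hence, for $Cd(\sqrt n/\alpha)^{11}\le k\le e^n$, the minimax excess targeted error of halfspaces is*

$$\Theta\Big(\min\big\{1,\ (\alpha^2d/n)^{1/4}\big\}\Big).$$

Consider a fixed $\alpha$ and a large constant $n$. Then $O(d)$ teachers make the average excess error small (Jain & Orlitsky, 2020). By Corollary 1, the excess targeted error stays above a constant independent of $n$ until the number of teachers is exponential in $d$.

The reason is geometric. Shifting a weight vector in the direction of the target changes the target's score about $\sqrt d$ times more than the score of a typical training instance. The evil teachers only have to counterfeit the small changes.

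We turn to the proofs. Put $\gamma=\alpha/\sqrt{2\alpha_0}$ and $\gamma_0=\sqrt{\alpha_0/2}$, so that $\alpha<\gamma\le\gamma_0<1/2$. The first lemma is essentially known (Kontorovich, 2024), and we include a short proof.

**Lemma 1.** *There is a constant $C_0\ge2$ with the following property. If $a,b\in[-1,1]^n$ and $\|a-b\|_2\ge C_0\gamma$, then the product distributions on $\{\pm1\}^n$ with means $a$ and $b$ are at total variation distance at least $2\gamma$.*

*Proof.* Let $L=\|a-b\|_2$, $v=(b-a)/L$ and $S=\sum_jv_j(y_j-a_j)$. Under the means $a+\theta(b-a)$, the variable $S$ has mean $\theta L$ and variance at most 1. Chebyshev's inequality at the threshold $L/2$ gives $\mathrm{TV}\ge1-8/L^2$.

Let $\bar S$ be $S$ clipped to $[-5,5]$. Then

$$\frac{d}{d\theta}\mathbb E\bar S=\sum_j\frac{Lv_j}2\big(\mathbb E[\bar S\mid y_j=1]-\mathbb E[\bar S\mid y_j=-1]\big),$$

and every term is nonnegative. If $\theta L\le1$, then $S$ without its $j$th summand lies in $[-3,3]$ with probability at least $3/4$. On that event there is no clipping, so the $j$th term is at least $\frac34Lv_j^2$. Integrating over $\theta\in[0,1]$ gives $\mathrm{TV}\ge\frac3{40}\min\{1,L\}$.

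For large $C_0$, the second bound suffices when $\gamma\le3/80$, and the first suffices when $3/80<\gamma\le\gamma_0$. □

**Lemma 2.** *Fix a function $g:\mathcal X\to[-1,1]$ that takes at most $J$ values. Suppose there are $k'\ge C\Delta^{-6}(J\log(1/\Delta)+\log(1/\zeta))$ teachers, at most $\gamma k'$ of them evil. There is an estimate $\hat L(g)$ such that, under every attack, with probability at least $1-\zeta$,*

$$|\hat L(g)-\langle\eta,g\rangle|\le C\Delta\|g\|+\Delta^3 .$$

*Proof.* Let $\tau=(1-2\gamma_0)\Delta^3/8$, so that $8\tau\le(1-2\gamma)\gamma^3/n$. A *candidate* is a function of $g(x)$ with values in a grid of mesh $\tau/n$ in $[-1,1]$. There are at most $\Delta^{-CJ}$ candidates.

A teacher's *record* is $(g(x_j),y_j)_{j\le n}$. Let $P_a$ be its law when the labels are independent with means $a(x_j)$. A good teacher's record has law $P_{\bar\eta}$, where $\bar\eta=\mathbb E[y\mid g(x)]$. Some candidate $a^*$ is uniformly within $\tau/n$ of $\bar\eta$, and hence $\mathrm{TV}(P_{a^*},P_{\bar\eta})\le\tau$.

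For candidates $a,b$, let $E_{ab}$ be the event that $\sum_j(a(x_j)-b(x_j))^2\ge C_0^2\gamma^2$. This event does not depend on the labels. Let $F_{ab}\subseteq E_{ab}$ be the event that, in addition, the labels are more likely under $b$ than under $a$. Lemma 1, applied conditionally on the instances, gives

$$P_b(F_{ab})-P_a(F_{ab})\ge2\gamma\Pr(E_{ab}). \tag{3}$$

Let $p_{ab,t}$ be the $P_b$-probability of $F_{ab}$ given the instances of teacher $t$. The learner can compute

$$Z_{ab}=\frac1{k'}\sum_t\big(\mathbf 1\{\text{record}_t\in F_{ab}\}-(1-\gamma)p_{ab,t}\big).$$

Accept $b$ if $Z_{ab}\ge-3\tau$ for all $a$. Take any accepted $b$, and let $\hat L(g)$ be the average of $bg$ over the teachers' first instances. If none is accepted, set $\hat L(g)=0$.

Condition on $T^e$, and let $\beta\le\gamma$ be the evil fraction. Consider the sums of $\mathbf 1_{F_{ab}}$ over good teachers, of $\mathbf 1_{E_{ab}}$ over evil teachers, of $p_{ab,t}$ over all teachers, and of $bg$ over first instances. None of them involves an evil label. By Hoeffding's inequality and a union bound, with probability $1-\zeta$ they are all within $\tau k'$ of their means. Assume this event.

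The candidate $a^*$ is accepted, because for every $a$,

$$Z_{aa^*}\ge(1-\beta)P_{\bar\eta}(F_{aa^*})-(1-\gamma)P_{a^*}(F_{aa^*})-2\tau\ge-3\tau .$$

Now suppose that $n\|b-a^*\|^2\ge2C_0^2\gamma^2$, and write $E=E_{a^*b}$ and $F=F_{a^*b}$. The sum that defines $E$ has mean at least $2C_0^2\gamma^2$ and never exceeds $4n$. Thus $\Pr(E)\ge C_0^2\gamma^2/(4n)\ge\gamma^2/n$. An evil record can lie in $F$ only if it lies in $E$. Using $\beta\le\gamma$ and (3),

$$
\begin{aligned}
Z_{a^*b}&\le(1-\beta)P_{a^*}(F)+\beta\Pr(E)-(1-\gamma)P_b(F)+4\tau\\
&\le-\gamma(1-2\gamma)\Pr(E)+4\tau\ \le\ -4\tau .
\end{aligned}
$$

So $b$ is rejected, and every accepted $b$ satisfies $\|b-\bar\eta\|\le C\Delta$. Since $\langle\eta,g\rangle=\langle\bar\eta,g\rangle$, the claim follows from Cauchy–Schwarz. □

*Proof of Thm. 1.* We may assume that $\delta\ge\Delta$, since otherwise a constant output works. By (F1), with probability $1-\Delta/8$,

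$$|\langle h,h'\rangle_U-\langle h,h'\rangle|\le\Delta^4\quad\text{for all }h,h'\in H. \tag{4}$$

The two inner products then differ by at most $\Delta^2$ on $K$.

Condition on $U$. Since $k$ is large, the evil fraction among the remaining $k-N$ teachers is at most $\gamma$. Also $\log|K_s|\le Cd\Delta^{-4}\log(1/\Delta)$. For $f,f'\in K_s$, the function $\frac\Delta2(f'-f)$ maps into $[-1,1]$ and takes at most $2s+1$ values. Apply Lemma 2 to each pair with $\zeta=\Delta/(8|K_s|^2)$. This requires $Cd\Delta^{-10}\log(1/\Delta)$ teachers, which we have. Write $\mathcal R(f)=\|\eta-f\|^2$. Outside an event of total probability $\Delta/4$, (4) holds and all pairs satisfy

$$|T(f,f')-\mathcal R(f)+\mathcal R(f')|\le C\Delta\|f-f'\|+C\Delta^2\le\tfrac14\|f-f'\|^2+C\Delta^2. \tag{5}$$

*Stability.* Let $f^*\in K$ minimize $\mathcal R$. It depends only on $U$ and $\mathcal D$. By convexity, every $f\in K$ satisfies

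$$\langle\eta-f^*,f-f^*\rangle\le0,\qquad\text{that is,}\qquad\mathcal R(f)\ge\mathcal R(f^*)+\|f-f^*\|^2. \tag{6}$$

The function $f^*$ is the mean of a random element of $\pm H_U/\Delta$. The average of $s$ independent copies lies in $K_s$, and its expected $\mathcal R$-value is at most $\mathcal R(f^*)+1/(s\Delta^2)$. So some $f_0\in K_s$ has $\mathcal R(f_0)\le\mathcal R(f^*)+\Delta^2$. By (6), $\|f_0-f^*\|\le\Delta$, and

$$\mathcal R(f)-\mathcal R(f_0)\ge\tfrac12\|f-f_0\|^2-2\Delta^2\quad\text{for all }f\in K .$$

Together with (5), this gives $\max_{f'}T(f_0,f')\le C\Delta^2$ and $T(\hat f,f_0)\ge\frac14\|\hat f-f_0\|^2-C\Delta^2$. The choice of $\hat f$ now implies $\|\hat f-f_0\|\le C\Delta$. Hence

$$\|\hat f-f^*\|\le C\Delta\qquad\text{and}\qquad\|\hat f-f^*\|_U\le C\Delta. \tag{7}$$

*Influence.* Given $U$, the output (2) is a function of the Gaussian vector $(\hat f(x_i)/\sqrt N+\sigma\xi_i)_i$. Replacing $\hat f$ by $f^*$ changes the law of this vector by at most $\|\hat f-f^*\|_U/(2\sigma)\le\delta/4$ in total variation. After the replacement, the law of the output does not depend on the attack. Every $h_A$, including $h_\emptyset$, is within $\delta/4+\Delta/4\le\delta/2$ of this law. The influence is therefore at most $\delta$.

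*Accuracy.* For $h\in H_U$, take $f=\pm h/\Delta$ in (6). This gives

$$|\langle\eta-f^*,h\rangle|\le\Delta\langle\eta-f^*,f^*\rangle\le\Delta\|\eta\|^2/4\le\Delta/4 .$$

With (4) and (7), we get $|\langle\hat f,h\rangle_U-\langle\eta,h\rangle|\le C\Delta$ on $H_U$. By (4), each member of $H$ disagrees with its representative on mass at most $\Delta^4$. By (F1), the noise in (2) lowers $\langle\hat f,h\rangle_U$ from its maximum by at most $C\sigma\sqrt d$ in expectation. Including the failure event, the expected excess error is at most $C\Delta+C\sigma\sqrt d\le C\Delta\sqrt d/\delta$. □

*Proof of Thm. 2.* Let $\lambda=25\epsilon\le1/2$. For $w\in\mathbb R^d$, define $\mathcal D_w$ by $\eta_w(x)=\lambda\,\mathrm{clip}(w\cdot x)$, where clipping is to $[-1,1]$. Under $\mathcal D_w$, let $q(w,x)=\Pr(h_\emptyset(x)=1)$. Let $\psi(w,x)$ be the supremum of the change that an isolated attack can cause in this probability.

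*Nearby distributions can be confused.* Fix the target $x$, and let $w'=w+tx$ with $|t|\le t_0:=\rho/(7\lambda)$. For a uniform $x'$, the even moments of $\sqrt d\,(x\cdot x')$ are at most those of a standard Gaussian. So $\mathbb E\exp(d(x\cdot x')^2/4)\le\sqrt2$. By Markov's inequality and a union bound, with probability $1-k^{-2}$ the instances of every teacher satisfy

$$\sum_{j\le n}(x\cdot x_j)^2\le12(n+\log k)/d. \tag{8}$$

Let $P,P'$ be the laws of such a teacher's honest labels under $w,w'$, given his instances. The KL divergence between signs with means $a,b$ is at most $(a-b)^2/(1-b^2)$. By Pinsker's inequality,

$$\nu:=\mathrm{TV}(P,P')\le\lambda|t|\sqrt{12(n+\log k)/d}\le\alpha/2 .$$

Put $\beta=\alpha/2$, and define probability distributions $Q,Q'$ by

$$
\begin{aligned}
\beta Q&=(1-\beta)(P'-P)_++(\beta-(1-\beta)\nu)P,\\
\beta Q'&=(1-\beta)(P-P')_++(\beta-(1-\beta)\nu)P.
\end{aligned}
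$$

Then $(1-\beta)P+\beta Q=(1-\beta)P'+\beta Q'$. An evil teacher who satisfies (8) draws his labels from $Q$ under $w$, and from $Q'$ under $w'$. Otherwise he is honest. These attacks are isolated, and the two training sets are within total variation distance $\zeta=k^{-2}+2e^{-\alpha k/6}$. Therefore

$$|q(w,x)-q(w',x)|\le\psi(w,x)+\psi(w',x)+\zeta. \tag{9}$$

*Averaging.* We sum (9) along a line, as Chornomaz et al. (2025) do for a poisoned coin. Our line depends on the target, while $w$ must not. So draw $w\sim N(0,I)$ independently of $x$, and write $w=w_\perp+\Phi^{-1}(r)x$ with $w_\perp\perp x$, where $\Phi$ is the Gaussian distribution function. Then $r$ is uniform on $(0,1)$ and independent of $(x,w_\perp)$. Let $\bar q(r)$ and $\bar\psi(r)$ be the averages over $(x,w_\perp)$. The mean sway over $w$ is at least $\int_0^1\bar\psi$.

For $r\notin(0.2,0.8)$ we have $|\eta_w(x)|\ge0.8\lambda=20\epsilon$. The excess error bound thus gives $\int_{0.1}^{0.2}\bar q+\int_{0.8}^{0.9}(1-\bar q)\le1/20$, and so

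$$\int_{0.1}^{0.2}\big(\bar q(r+0.7)-\bar q(r)\big)\,dr\ge\frac1{20}.$$

On $[0.1,0.9]$ the function $\Phi^{-1}$ is 6-Lipschitz. Let $M=\lceil0.6/t_0\rceil$, split the shift $0.7$ into $7M$ equal steps, and apply (9) to each step. Almost every point lies in at most $M$ of the shifted copies of $[0.1,0.2]$. Hence

$$\frac1{20}\le2M\int_0^1\bar\psi+0.7M\zeta,\qquad\text{where } M\le1+105\,\epsilon/\rho .$$

Finally, $\zeta\le C(\alpha k)^{-2}$ and $\rho\ge\alpha/\sqrt{nk}$. The assumption $k\ge Cn/\alpha^2$ therefore makes $0.7M\zeta\le1/40$. Some $w$ has sway at least $1/(80M)$, as required. □

*Proof of Corollary 1.* For the upper bound, use (1) and Theorem 1 with $\delta=\min\{1,(\alpha^2d/n)^{1/4}\}$.

On the distributions of Theorem 2, each label has conditional probability at least $1/4$. The targeted error is thus at least $\mathbb E\,\mathrm{err}(h_\emptyset)+\text{sway}/4$. Suppose the excess targeted error is at most $\epsilon\le1/50$ on all of them. Since the Bayes classifier is in $H$, the excess error is then at most $\epsilon$ and the sway is at most $4\epsilon$. Theorem 2 gives $4\epsilon\ge c\min\{1,\rho/\epsilon\}$. □

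## 5. A Second Algorithm

The attack of Theorem 2 hides in the noise of the good teachers. Suppose now that $\mathcal D$ is *noise-free*, meaning that some $h^*\in H$ has zero error. A simpler algorithm then drives the targeted error to zero.

First compute a hypothesis $\hat h\in H$ with the fewest training mistakes. Next choose $m'=\lfloor\delta m/(2R)\rfloor$ of the instances at random, where $R=\lceil Cd\log m\rceil$. Relabel them by $\hat h$, and apply a fixed rule that returns a consistent member of $H$. The *voting* version takes $\delta=1/2$ and predicts by majority over all subsamples. Subsampling and voting are known defenses (Levine & Feizi, 2021; Gao et al., 2021; Hanneke et al., 2022). The relabeling lets them withstand a constant $\alpha$.

**Theorem 3.** *For all $k,n$ and every noise-free $\mathcal D$, the following hold.*

*(a) The second algorithm has influence at most $\delta$ and, under every attack, expected error at most $Cd^2\log^2m/(\delta m)$.*

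*(b) Its voting version has targeted error at most $Cd^2\log^2m/m$.*

*(c) For halfspaces with standard Gaussian instances, $\hat h$ itself has targeted error at most $Cd^{3/2}\log m/m$.*

**Theorem 4.** *Let $H$ be the halfspaces in $\mathbb R^d$. Assume that $k\ge d$ and $\min\{d,\alpha k\}\ge C\log m$. The following hold for every learner, even under isolated attacks.*

*(a) On some noise-free distribution with standard Gaussian instances, the targeted error is at least*

$$c\min\Big\{1,\ \frac{\alpha\,d^{3/2}}{m\log^{5/2}m}\Big\}.$$

*(b) Suppose the expected error without attack is at most $\epsilon\in(0,1/10]$ on all noise-free distributions. Then on one of them the influence is at least*

$$\frac{c\,\alpha}{\log^2m}\min\Big\{1,\ \frac{d^2}{\epsilon m}\Big\}.$$

For fixed $\alpha$, and under these assumptions, Theorem 3(c) is optimal up to logarithms. So is Theorem 3(a) when $\delta\le c\alpha/\log^2m$. We do not know whether Theorem 3(b) is optimal.

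Theorem 4(a) also gives the price of labeling each instance once. Suppose we instead spend the $m$ labels by sending each instance to $C\log m$ independently chosen teachers. With probability $1-1/m$, every instance has a good majority, and voting recovers all true labels. By (F2), the targeted error is then $O(d\log^2m/m)$. Repetition thus gains a factor of $\sqrt d$, up to logarithms. The average error shows no such gap, since $\hat h$ already achieves $O(d\log m/m)$.

*Proof of Thm. 3.* We start with the usual argument for bounded noise (Massart & Nédélec, 2006). Condition on $T^e$, and apply (F2) separately to the good and the evil teachers' instances. Let $B=\{\hat h\ne h^*\}$. Since $\hat h$ makes no more training mistakes than $h^*$, the set $B$ contains at least as many evil instances as good ones. Thus

$$(1-2\alpha_0)\,m\mathcal D(B)\le2\sqrt{\Gamma m\mathcal D(B)}+2\Gamma .$$

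So with probability $1-2m^{-2}$, we have $\mathcal D(B)\le R/m$, and $B$ contains at most $R$ training instances. Call this the good event.

(a) If $m'=0$, the output is constant and the claim is trivial. Without an attack, $\hat h$ labels every training instance correctly. Under an attack, the output is the same unless the subsample meets $B$. This has probability at most $m'R/m+2m^{-2}\le\delta$. The subsample is i.i.d., and the output agrees with $\hat h$ on it. By (F2), with probability $1-m^{-2}$ they disagree on mass at most $3\Gamma/m'$. Adding $R/m$ and the failure probabilities gives the error bound.

(b) On the good event, at most a quarter of the subsamples meet $B$. The vote can then be wrong or tied at $x$ only if a quarter of the runs with true labels err at $x$. This last event does not depend on the attack. By Markov's inequality, its probability over $x$ and the sample is at most $4(3\Gamma/m'+m^{-2})$.

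(c) This is a disagreement-region argument, as in Balcan et al. (2022). Let $w^*,\hat w$ be the unit normals. Their angle is $\pi\mathcal D(B)$. On the good event, a mistake at $x$ therefore requires $|w^*\cdot x|\le(\pi R/m)\|x\|_2$. This fixed region has probability at most $C\sqrt d\,R/m$. □

For Theorem 4, the evil teachers have no label noise to hide in. However, the learner's uncertainty about the weight vector acts like independent Gaussian noise on the scores of the few instances near the boundary. Such noise erases high frequencies, so the evil teachers need only cancel the low-frequency part of a shift in the boundary. They can do this with small flip probabilities. Put

$$\omega=8\sqrt{\log m},\qquad\ell=\lceil\log m\rceil,\qquad p=\frac\alpha{2\ell}.$$

**Lemma 3.** *Assume the conditions of Theorem 4 on $k,d,m$. Let $z,s:\mathcal X\to\mathbb R$ and $g:\mathcal X\to\mathbb R^{d'}$, with $d/2\le d'\le d$. Suppose that $g(x)$ is standard Gaussian and independent of $z(x)$, and that*

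$$\Pr(|z(x)|\le3\omega)\le10^{-4}d/m,\qquad\Pr(|s(x)|>p/\omega)\le m^{-5}.$$

*Draw $u\sim N(0,I/d)$ in $\mathbb R^{d'}$, and let the true labels be $\mathrm{sign}(z(x)+s(x)+u\cdot g(x))$. There are isolated attacks, one for each $u$, such that the law of the training set, averaged over $u$, is within total variation distance $m^{-3}$ of a law that does not depend on $s$.*

*Proof.* *A low-pass filter.* Let $\varphi$ be the density of $N(0,1/4)$, and let $\kappa_0(t)=\frac{\sin\omega t}{\pi t}e^{-t^2/2}$. The Fourier transform of $\kappa_0$ at $\nu$ is $\Pr(|\nu+Z|\le\omega)$, with $Z$ standard Gaussian. By Fourier inversion,

$$\|\varphi-\kappa_0*\varphi\|_\infty\le\frac1{2\pi}\int e^{-\nu^2/8}\Pr(|\nu+Z|>\omega)\,d\nu\le2e^{-\omega^2/10}.$$

Let $\kappa$ equal $\kappa_0$ on $[-\omega,\omega]$ and zero elsewhere. Then $|\kappa|\le\omega/\pi$ and $|\kappa-\kappa_0|\le e^{-\omega^2/2}$. Hence $\|\varphi-\kappa*\varphi\|_\infty\le3m^{-6}$.

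For a number $s$ with $|s|\le p/\omega$, let $b_s(t)=\mathrm{sign}(t+s)-\mathrm{sign}(t)$. Since $\|b_s\|_1=2|s|$, the function $b_s*\kappa$ is bounded by $p$. It vanishes outside $[-2\omega,2\omega]$. Define

$$
f_s(t)=\begin{cases}(1-p)\big(\mathrm{sign}(t+s)-(b_s*\kappa)(t)\big),&|t|\le2\omega,\\ \mathrm{sign}(t),&|t|>2\omega.\end{cases}
$$

For larger $|s|$, set $f_s=f_0$. When $|s|\le p/\omega$, a label with mean $f_s(t)$ is obtained by flipping $\mathrm{sign}(t+s)$ with probability at most $p$, and no flip is needed if $|t|>2\omega$. Moreover, $f_s-f_0=(1-p)(b_s-b_s*\kappa)$. So for all $s$,

$$\|(f_s-f_0)*\varphi\|_\infty\le6m^{-6}. \tag{10}$$

*The attack.* Write $z_i,s_i,g_i$ for the values at the $i$th instance, and let $t_i=z_i+u\cdot g_i$. Call a teacher *regular* if all his instances have $|s_i|\le p/\omega$ and at most $\ell$ of them have $|t_i|\le2\omega$. For a regular teacher, let $\Pi$ be the product law with means $f_{s_i}(t_i)$. It gives his true label vector probability at least $1-\ell p=1-\alpha/2$. So $\Pi$ is a mixture of the true labels, with weight $1-\alpha/2$, and some law $Q$. A regular evil teacher draws from $Q$, and an irregular one is honest. Apart from a reset of $T^e$, the labels of regular teachers then have law $\Pi$, independently across teachers.

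*Typical samples.* Let $I=\{i:|z_i|\le3\omega\}$. Each of the following events fails with probability $O(m^{-4})$.

1. $T^e$ is not reset, and $|s_i|\le p/\omega$ for all $i$.
2. $|u\cdot g_i|\le\omega$ for all $i$. Indeed, $\|u\|_2\le2$ with probability $1-e^{-d/2}$, and each $i$ then fails with probability at most $2e^{-\omega^2/8}$.
3. No teacher holds more than $\ell$ members of $I$. Since $k\ge d$, his expected number is at most $10^{-4}$, so he fails with probability at most $10^{-4\ell}$.
4. The matrix $\Sigma=(g_i\cdot g_j/d)_{i,j\in I}$ has all eigenvalues at least $1/4$. Indeed, $|I|\le d/100$ with probability $1-e^{-cd}$. The $g_i$ are independent of $I$, so (F3) applies with $t=\sqrt d/10$.

Define a law $\mathcal P_s$ on training sets as follows. Draw the instances and $u$, label each $i\notin I$ by $\mathrm{sign}(z_i)$, and label each $i\in I$ independently with mean $f_{s_i}(t_i)$. On events 1–3, every teacher is regular and $|t_i|>2\omega$ outside $I$. The attacked training set is therefore within $O(m^{-4})$ of $\mathcal P_s$.

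*Comparing $\mathcal P_s$ with $\mathcal P_0$.* Condition on instances that satisfy event 4. The vector $(u\cdot g_i)_{i\in I}$ is Gaussian with covariance $\Sigma$. It is therefore distributed as $\xi+\xi'$, where $\xi$ is Gaussian and $\xi'$ is independent of $\xi$ with i.i.d. $N(0,1/4)$ entries. Given $\xi$, the labels in $I$ are independent. Their means are $(f_{s_i}*\varphi)(z_i+\xi_i)$ under $\mathcal P_s$, and $(f_0*\varphi)(z_i+\xi_i)$ under $\mathcal P_0$. By (10), these conditional laws differ by at most $3m^{-5}$.

The attacked training set is thus within $O(m^{-4})$ of $\mathcal P_0$. The assumptions force $m$ to be large, so this is at most $m^{-3}$. □

*Proof of Thm. 4.* (a) Let $\Lambda=5\cdot10^4\,\omega m/d$. Draw the true weight vector $w\sim N(0,(\Lambda^2+1)I/d)$ independently of the target $x_0$, and let $v=x_0/\|x_0\|_2$. We can write

$$w=\beta v+\Lambda a+u',$$

where $\beta\sim N(0,(\Lambda^2+1)/d)$, the vectors $a,u'$ are $N(0,I/d)$ on $v^\perp$, and all three are independent. The true label of the target is $\mathrm{sign}(\beta)$.

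Let $u$ be the part of $u'$ orthogonal to $a$, and let $w_0=\Lambda a+u'-u$, which is parallel to $a$. Since $d$ is large, $\|w_0\|_2\ge\Lambda/2$ with probability at least $1/2$. Condition on $x_0,a,w_0$ with this property. Then $u$ is $N(0,I/d)$ on the $(d-2)$-dimensional space $\{v,a\}^\perp$.

Let $g(x)$ be the projection of $x$ on that space, and let $z(x)=w_0\cdot x$ and $s(x)=\beta\,v\cdot x$. We have $\Pr(|z(x)|\le3\omega)\le5\omega/\Lambda=10^{-4}d/m$. If $|\beta|\le p/\omega^2$, the condition on $s$ holds as well. By Lemma 3, the attacked training set is then within $m^{-3}$ of a law that does not depend on $\beta$. Averaged over $u$ and the sign of $\beta$, the learner errs at $x_0$ with probability at least $1/4$.

The mean targeted error over $w$ is therefore at least

$$\tfrac18\Pr(|\beta|\le p/\omega^2)\ge c\min\Big\{1,\frac{p\sqrt d}{\omega^2\Lambda}\Big\}\ge c\min\Big\{1,\frac{\alpha\,d^{3/2}}{m\log^{5/2}m}\Big\}.$$

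(b) Let $d'=\lceil d/2\rceil$ and $d_1=d-d'-2$. An instance is $x=(e_j,r,g)\in\mathbb R^{d_1+1}\times\mathbb R\times\mathbb R^{d'}$, with independent parts. Its *block* $j$ equals each of $1,\dots,d_1$ with probability $10\epsilon/d_1$, and equals $0$ otherwise. The number $r$ is uniform on $[-1,1]$, and $g$ is standard Gaussian. Put $\Lambda=10^7\,\omega\max\{1,\epsilon m/d^2\}$, and consider the halfspaces

$$\mathrm{sign}(\theta_j+\Lambda r+u\cdot g),\qquad u\sim N(0,I/d).$$

First draw each $\theta_j$ uniformly from $\{\pm2\Lambda\}$. By Chebyshev's inequality, an instance in block $j$ has label $\mathrm{sign}(\theta_j)$ with probability at least $0.99$. On a random block $j\ge1$, the unattacked learner thus predicts $\mathrm{sign}(\theta_j)$ with probability at least $0.89$.

For a block $j$ and fixed values of the other offsets, let $q(\theta)$ be the probability that the unattacked learner predicts $+1$ on a random instance of that block when $\theta_j=\theta$, averaged over $u$. By averaging, we can fix $j\ge1$ and the other offsets so that $q(2\Lambda)-q(-2\Lambda)\ge3/4$.

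Let $z(x)$ be the offset of the block of $x$ plus $\Lambda r$. Only block $j$ can have $|z(x)|\le3\omega$. Whatever $\theta_j$ is, this has probability at most $(10\epsilon/d_1)(3\omega/\Lambda)\le10^{-4}d/m$. For $|t|\le p/\omega$, apply Lemma 3 once with $s=0$, and once with $s$ equal to $t$ on block $j$ and zero elsewhere. If the influence never exceeds $\delta$, we obtain

$$|q(\theta+t)-q(\theta)|\le2\delta+2m^{-3}.$$

Going from $-2\Lambda$ to $2\Lambda$ takes

$$M=\lceil4\Lambda\omega/p\rceil\le C\alpha^{-1}\log^2m\cdot\max\{1,\epsilon m/d^2\}$$

steps, so $3/4\le2M(\delta+m^{-3})$. Since $\alpha\ge1/m$ and $m$ is large, $2Mm^{-3}\le1/4$. Hence $\delta\ge1/(4M)$. □
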